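# PAC Learning from Demonstrations and the Colorful Helly Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A demonstration shows one of the correct answers to an input and hides the rest. Hanneke, Mansouri, Pour, Shaeiri and Wang proved that, with at most $\ell$ correct answers per input, a dimension characterizes learnability from demonstrations and the worst-case sample complexity is $\widetilde\Theta(\varepsilon^{-\ell})$. They also proved that no such dimension covers finite sets of unbounded size. We ask which property of the correct-answer sets is responsible, and find that it is not their size.

Fix any compact family of possible correct-answer sets. A dimension characterizes learnability from demonstrations if and only if the family has finite *colorful Helly number*. The same condition decides whether weak learning implies strong learning, and whether the learnable classes share any rate. When it holds, the worst-case exponent of $1/\varepsilon$ is exactly a *rooted Helly number*: $d+1$ for convex sets in $\mathbb R^d$, $2^d$ for their integer points, and $2$ for boxes. With full-set feedback, the ordinary Helly number is the deciding condition instead. Finally, with at most $\ell$ correct answers and $k<\ell$ guesses at test time, the exponent is exactly $\binom{\ell+k}{k}-1$.

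## 1 Introduction

Two facts underlie the PAC theory of classification: a combinatorial dimension decides learnability, and a learner with small constant error can be improved to any accuracy. Hanneke et al. [1] extended both to learning from demonstrations with at most $\ell$ correct answers per input. The price of accuracy then rises from $1/\varepsilon$ to $\varepsilon^{-\ell}$.

Many tasks have no useful bound $\ell$. A numerical answer may be accepted anywhere in an interval, a decision anywhere in a feasible region, and a string anywhere within a few substitutions of a reference. These sets are large, but they are structured. We determine exactly what structure the theory needs.

### 1.1 Answer Spaces

Let $\mathcal X$ be countably infinite and let $\mathcal Y$ be any set of labels. An *answer space* is a family $\mathcal A$ of nonempty subsets of $\mathcal Y$ with no common label. We always assume that $\mathcal A$ is *compact*: every subfamily with empty intersection has a finite subfamily with empty intersection.

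A *class* is a nonempty set $\mathcal H$ of functions $h:\mathcal X\to\mathcal A$. The learner receives independent *demonstrations* $(x,y)$ from an unknown law with $y\in h^\star(x)$, for an unknown $h^\star\in\mathcal H$. To avoid questions of measurability, laws are countably supported. The error of a predictor $g:\mathcal X\to\mathcal Y$ is $\operatorname{err}(g)=\Pr[g(x)\notin h^\star(x)]$.

Write $m_{\mathcal H}(\varepsilon,\delta)$ for the PAC sample complexity and $\mathfrak L_m(\mathcal H)$ for the minimax expected error with $m$ examples. Learners may be randomized. The class is *learnable* if $\mathfrak L_m(\mathcal H)\to0$, or equivalently if $m_{\mathcal H}$ is always finite. Our question is:

> *Which answer spaces admit a dimension theory of learning from demonstrations, and what does the exponent of $1/\varepsilon$ count?*

### 1.2 Main Results

Three numbers, possibly infinite, appear in the answer.

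- The *Helly number* $r$ is the least integer such that every subfamily of $\mathcal A$ with empty intersection has at most $r$ members with empty intersection.
- The *colorful Helly number* $\kappa$ is the least integer such that, from any $\kappa$ subfamilies that each have empty intersection, one can choose one set each so that the chosen sets have empty intersection.
- Call $(A_0;A_1,\dots,A_s)$ a *rooted family* if these members of $\mathcal A$ have empty intersection, but omitting any one $A_j$ with $j\ge1$ leaves a common label. The *rooted Helly number* $\eta$ is the supremum of such $s$.

They satisfy $1\le r-1\le\eta\le r\le\kappa$. As in [1], a parameter of classes has *finite witnesses* if its value on $\mathcal H$ is the supremum of its values on finite subclasses.

**Theorem A (Dichotomy).** *For every answer space, the following are equivalent.*

1. $\kappa<\infty$.
2. *There is $\alpha>0$ such that every class with $\mathfrak L_m(\mathcal H)\le\alpha$ for some $m$ is learnable.*
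3. *Some parameter with finite witnesses is finite exactly on the learnable classes.*
4. *There is a sequence $\rho_m\to0$ such that every learnable class has $\mathfrak L_m(\mathcal H)=O_{\mathcal H}(\rho_m)$.*

The parameter is the *demonstration dimension* $D(\mathcal H)$ of Section 5.3. The size of $\kappa$ affects only constants in the rate.

**Theorem B (The exponent).** *Let $\kappa<\infty$.*

*(a) A class is learnable if and only if $D=D(\mathcal H)<\infty$, and then*
$$m_{\mathcal H}(\varepsilon,\delta)=O_\kappa\Big(\frac{D+1}{\varepsilon^{\eta}}\log^2\frac2\varepsilon+\frac1\varepsilon\log\frac2\delta\Big).$$

*(b) For every $d\ge1$, some class with $D=O_\kappa(d)$ satisfies*
$$m_{\mathcal H}(\varepsilon,\delta)=\Omega_\kappa\Big(\frac{d}{\varepsilon^{\eta}}+\frac1\varepsilon\log\frac1\delta\Big)$$
*for all $\varepsilon,\delta$ below a constant depending on $\kappa$.*

| Correct-answer sets | Worst-case exponent |
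|---|---|
| at most $\ell$ labels (as in [1]) | $\ell$ |
| compact convex sets in $\mathbb R^d$ | $d+1$ |
| compact axis-parallel boxes in $\mathbb R^d$ | $2$ |
| integer points of polytopes in $\mathbb R^d$ | $2^d$ |
| Hamming balls of radius $t$ in $\{0,1\}^n$, $n>t$ | $2^{t+1}-1$ |
| subcubes of $\{0,1\}^{\mathbb N}$ | none: rates are arbitrarily slow |

Under *full-set feedback* the learner sees $(x,h^\star(x))$, and the boundary moves.

**Theorem C (Full sets).** *Under full-set feedback, each of conditions 2–4 is equivalent to $r<\infty$. In that case every learnable class has sample complexity $\widetilde O_{\mathcal H}(1/\varepsilon)$ for fixed $\delta$.*

Subcubes have $r=2$ and $\kappa=\infty$. For them, weak learning implies strong learning from full sets, but not from demonstrations.

In *pass@$k$* learning, each demonstration is still one label. The predictor outputs up to $k$ labels and succeeds if one of them is correct.

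**Theorem D (Several guesses).** *Let $1\le k<\ell$, $|\mathcal Y|\ge\ell+k$ and $p=\binom{\ell+k}{k}-1$. Fix a sufficiently small $\delta$. Every pass@$k$ learnable class with at most $\ell$ correct labels per input has sample complexity $O_{\mathcal H}(\varepsilon^{-p}\log^2(2/\varepsilon))$, and some such class needs $\Omega(\varepsilon^{-p})$ examples.*

For $\ell=3$, a second guess raises the worst-case exponent from $3$ to $9$. No class becomes harder. Rather, new classes become learnable, some of them very slowly.

### 1.3 Organization

Sections 2–4 cover earlier work, the proof ideas and open problems. Section 5 develops the tools, and Section 6 verifies the table. Sections 7 and 8 prove Theorem B, Section 9 proves Theorems A and C, and Section 10 proves Theorem D.

## 2 Related Work

**Learning from demonstrations.** Joshi et al. [2] obtain $1/\varepsilon$ rates for finite classes, including under pass@$k$. Chakraborty and Ma [3] extend the pass@$k$ rates to suboptimal demonstrators, and Pour, Mansouri and Ben-David [4] treat online learning.

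The closest work is [1]. Its Theorems B, C and E concern sets of size at most $\ell$, and its Theorem G(a) concerns the space of all finite sets, which has $r=\infty$. We adapt its packed dimension, its scheme of retaining candidates before applying minimax, and its grid of slices. We also use its way of assembling hard blocks, which is related to [5].

**Helly numbers in learning.** Raman, Subedi and Tewari [6] show that a finite Helly number makes deterministic and randomized online learnability from full sets coincide. Shao et al. [7] study that question under partial feedback. A dual Helly number governs proper learning [8]. We know of no earlier learning-theoretic characterization by the colorful Helly number.

**Fractional Helly theorems.** Kim [9] and Holmsen [10] derive fractional Helly theorems from colorful ones. Chakraborti et al. [11] reduce the size of the tuples involved to the Helly number. Lemma 2 below is a rooted version of these arguments.

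**Boosting.** We use one-inclusion prediction [12], boosting as a source of compression [13, 14], and the martingale argument of Aden-Ali et al. [15].

## 3 Technical Overview

**The upper bound.** The learner of [1] describes intersections of hypotheses by subsets of their correct sets, and counts at most $2^\ell$ subsets per input. For infinite sets this count is unavailable, and the criterion in terms of intersections is false (Example 9). We describe predictors by the demonstrations themselves. Boosting compresses the sample to a predictor that is nearly correct for any $\eta+1$ consistent candidates at once. Candidates for which such predictors generalize must therefore rarely conflict. A fractional Helly inequality turns a conflict rate $\theta$ into error $O(\theta^{1/\eta})$.

**The obstruction.** The new difficulty is the case $r<\infty=\kappa$. Here many conflicts can occur at one input, and a label can take any chosen side in each of them. We place hypotheses on the vertices of a sparse random hypergraph and conflicts on its edges. On any pool of inputs, a degeneracy order settles the conflicts so that every vertex loses on only a small fraction of the pool. Yet every edge has a losing side, and the demonstrations reveal nothing about the target's vertex. So the error is small but never vanishes.

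## 4 Conclusion

For compact answer spaces, the colorful Helly number decides whether demonstrations admit a dimension theory, and the rooted Helly number gives its exponent. Two questions remain.

- ⋆ The bounds of Theorem B differ by a factor $\log^2(1/\varepsilon)$. How much of it is needed?
- ⋆ What is the pass@$k$ exponent for $k\ge\ell$? Our upper bound still holds there, but our lower bound does not apply.

**AI Statement.** The results and text of this paper were produced by Claude (Anthropic).

## 5 Preliminaries

Logarithms are natural, and $[n]=\{1,\dots,n\}$. Lists may contain repetitions.

### 5.1 Helly Numbers

Taking all $\kappa$ subfamilies equal shows $r\le\kappa$. A minimal family with empty intersection is rooted at any of its members, so $\eta\ge r-1$. In a rooted family, every subfamily with empty intersection contains $A_1,\dots,A_s$, so $\eta\le r$.

**Lemma 1 (Centers).** *If $r<\infty$, every finitely supported distribution $q$ on $\mathcal Y$ has a* center: *a label lying in every $A\in\mathcal A$ with $q(\mathcal Y\setminus A)<1/r$.*

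*Proof.* Any $r$ such sets intersect by a union bound, so all of them do. ∎

Fix one center for each $q$. The center of a list of labels is that of its empirical distribution.

**Lemma 2 (Rooted fractional Helly inequality).** *Let $\kappa<\infty$. Suppose every label lies outside at least $u$ entries of a list of $L$ sets from $\mathcal A$. Then at least $L\,(u/(e\kappa))^\eta$ tuples in $[L]^{\eta+1}$ index sets with empty intersection.*

*Proof.* Assume $u>0$. Fix the first index and call its set $A_0$. Start with all of $[L]$. While the remaining sets have no common label in $A_0$, remove a minimal group of indices with this property. Each group forms a rooted family with $A_0$, so it has at most $\eta$ members. The sets left at the end share a label. Hence there are $b\ge u/\eta$ groups.

Call a tuple of groups *bad* if one can choose a set from each group so that the chosen sets have no common label in $A_0$. Every $\kappa$-tuple is bad. To see this, add $A_0$ to each group, apply the definition of $\kappa$, and replace each chosen copy of $A_0$ by any member of its group.

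A minimal part of this choice with no common label in $A_0$ has at most $\eta$ members. So every $\kappa$-tuple has a bad $\eta$-subtuple, and averaging shows that at least $b^\eta/\binom\kappa\eta$ of the $\eta$-tuples of groups are bad. The groups are disjoint, so these give distinct tuples of indices. Now use $\eta^\eta\binom\kappa\eta\le(e\kappa)^\eta$ and sum over the first index. ∎

### 5.2 From Pools to Learners

A *test* over a set $Z$ is a finite list of pairs $(z,A)\in Z\times\mathcal A$. A map $g:Z\to\mathcal Y$ *fails* at such a pair if $g(z)\notin A$.

**Lemma 3 (Deterministic minimax).** *Let $r<\infty$ and let $\mathcal T$ be any set of tests. Suppose that, for every finite list of tests from $\mathcal T$, some $g$ has at most $b$ failures per test on average. Then some $g$ has at most $rb$ failures on every test in $\mathcal T$.*

*Proof.* First let $\mathcal T$ be finite. There are finitely many vectors of failure counts, and by continuity the hypothesis extends from rational distributions on $\mathcal T$ to all distributions. The minimax theorem gives a finitely supported random $g$ with at most $b$ expected failures on each test. Let $g^*(z)$ be the center of the law of $g(z)$. Wherever $g^*$ fails, $g$ fails with probability at least $1/r$. So $g^*$ has at most $rb$ failures.

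In general, give $\mathcal Y$ the topology with closed subbase $\mathcal A$. By Alexander's subbase theorem and Tychonoff's theorem, $\mathcal Y^Z$ is compact. Having at most $rb$ failures on a given test is a closed condition, so the finite case suffices. ∎

A *pool rule* on a finite $S\subseteq\mathcal X$ predicts at each $x\in S$, possibly at random, from one correct label at each input of $S\setminus\{x\}$.

**Lemma 4 (Leave-one-out).** *Let $b$ be nondecreasing. Suppose each $S$ has a pool rule with at most $b(|S|)$ expected errors, for every $h\in\mathcal H$ and every choice of correct labels. Then some learner with $m$ examples has expected error at most $b(m+1)/(m+1)$. It ignores the order of its sample, and it is deterministic if the rules are.*

*Proof.* Order $\mathcal Y$ arbitrarily, and keep the least demonstrated label at each sampled input. At a sampled input, predict that label. At any other $x$, use the rule on the sampled inputs together with $x$. Among $m+1$ examples, a leave-one-out error occurs only at an input that appears once. It is then an error of the rule on the distinct inputs, with their least labels. Exchangeability finishes the proof. ∎

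### 5.3 The Demonstration Dimension

Assume $r<\infty$ and put $\gamma=1/(24r^4)$. On distinct inputs $x_1,\dots,x_n$, consider a list of $L\ge1$ entries $(h^a,y^a)$, where $h^a\in\mathcal H$ and $y^a_i\in h^a(x_i)$ for all $i$. A *conflict in direction $i$* is a set $B\subseteq[L]$ such that
$$y^a_j=y^b_j\quad(a,b\in B,\ j\ne i),\qquad \bigcap_{a\in B}h^a(x_i)=\emptyset .$$
The list is a *witness* if every direction has at least $\gamma L$ pairwise disjoint conflicts. Let $D(\mathcal H)$ be the supremum of the $n\ge0$ for which a witness exists.

This parameter has finite witnesses. It modifies the packed dimension of [1]: entries must agree in their demonstrations, rather than in their correct sets.

**Lemma 5 (Weak learning).** *Let $D=D(\mathcal H)$.*

*(a) If $D\ge\max\{1,2m\}$, then $\mathfrak L_m(\mathcal H)\ge\gamma/2$.*

*(b) If $D<\infty$ and $M=24r^3(D+1)$, there is a deterministic learner $\sigma\mapsto W_\sigma$ on multisets of $M$ examples with expected error at most $1/(12r^2)$.*

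*Proof.* (a) Take a witness on $n\ge\max\{1,2m\}$ inputs. Use a uniform input and a uniform entry $a$, with target $h^a$ and demonstrations $y^a$. If the sample avoids $x_i$, the entries of a conflict in direction $i$ produce the same sample. Their error probabilities at $x_i$ therefore sum to at least one. The average error is at least $\gamma(1-1/n)^m\ge\gamma/2$.

(b) Fix $x_1,\dots,x_n$. To an entry $(h,y)$ associate the test with pairs $((i,y_{-i}),h(x_i))$ for $i\in[n]$, where $y_{-i}$ omits coordinate $i$.

Given $L$ entries and a direction $i$, group the entries by $y_{-i}$. In each group, remove conflicts of size at most $r$ until the rest share a label at $x_i$, and predict that label. If $c_i$ conflicts are removed in direction $i$, there are at most $\min\{L,rc_i\}$ failures there. At most $D$ directions have $c_i\ge\gamma L$, since restricting the list to those directions gives a witness. So the average number of failures is at most $D+r\gamma n$.

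Lemma 3 gives a pool rule with at most $rD+r^2\gamma n$ errors. Lemma 4 then gives expected error at most $rD/(M+1)+r^2\gamma\le1/(12r^2)$. ∎

## 6 Examples

A rooted family has *witness labels* $y_j\in\bigcap_{i\ne j}A_i$, $j\in[s]$. They are distinct, because $y_j\notin A_j$.

**Example 6 (Small sets and Hamming balls).** For sets of at most $\ell$ labels, with $|\mathcal Y|>\ell$, we have $r=\kappa=\ell+1$. Indeed, choose a set from the first subfamily and exclude its labels one at a time using the others. The $\ell$-subsets of an $(\ell+1)$-set show sharpness. The witness labels lie in $A_0$, so $\eta=\ell$.

Hamming balls of radius $t$ have $r=\kappa=2^{t+1}$ [16, 17]. By [17, Section 3.4], strings $a_1,\dots,a_s,b_0,\dots,b_s$ with $\operatorname{dist}(a_i,b_j)\le t$ exactly when $i\neq j$ satisfy $s<2^{t+1}$. Taking the $a_i$ to be witness labels and the $b_j$ to be the centers of the balls gives $\eta=2^{t+1}-1$.

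**Example 7 (Convexity).** If every finite set of labels lies in a member of $\mathcal A$, then $\eta=r$. To see this, take a minimal family of $r$ sets with empty intersection, and let $A_0$ contain a common label of every $r-1$ of them. This applies to:

- compact convex sets, where $r=\kappa=d+1$ by Lovász's theorem [18];
- boxes, where $r=2$ and $\kappa\le d+1$;
- integer points of polytopes, where $r=\kappa=2^d$ [19, 20].

**Example 8 (Subcubes).** A subcube fixes finitely many coordinates of a sequence in $\{0,1\}^{\mathbb N}$. Pairwise intersecting subcubes have a common point, so $r=2$. The pairs $\{y_j=0\},\{y_j=1\}$, for $j\in\mathbb N$, show that $\kappa=\infty$.

**Example 9 (Intersections do not suffice).** Give each finite $F\subseteq\mathcal X$ its own radius $a_F\in(0,1/4)$. Let $h_F(x)$ be the closed interval of radius $a_F$ around $\mathbf 1\{x\in F\}$. A finite intersection of these hypotheses equals, wherever it is nonempty, the constituent with the smallest radius. One full set identifies that constituent, so all the intersection classes of [1] are learnable from one example. But the demonstration $\mathbf 1\{x\in F\}$ says nothing about unseen inputs when $F$ is a uniform subset of a large finite set. Hence $\mathfrak L_m\ge1/2$ for every $m$.

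## 7 Learning with a Finite Colorful Helly Number

We prove Theorem B(a). Lemma 5(a) shows that $D<\infty$ is necessary. Assume now that $D<\infty$, and take $M$ and $W$ from Lemma 5(b).

### 7.1 Messages

A *message* over a set of sample positions is a sequence of $T$ multisets of $M$ positions each. Let $\sigma_1,\dots,\sigma_T$ be the corresponding multisets of examples. The *decoded predictor* maps $x$ to the center of $W_{\sigma_1}(x),\dots,W_{\sigma_T}(x)$.

**Lemma 10.** *Suppose $h_0,\dots,h_\eta\in\mathcal H$ all accept the same $N$ demonstrations. Then some message over their positions decodes to a predictor that is correct for every $h_a$ at all but $Ne^{-T/(2r)}$ of them.*

*Proof.* Give each position weight one. Any weighting defines a law of demonstrations that is valid for every $h_a$. By Lemma 5(b) and averaging, some $W_\sigma$ lies outside $\bigcap_a h_a(x_i)$ on a weighted fraction of positions at most $(\eta+1)/(12r^2)\le1/(6r)$. Record $\sigma$, double the weights of these positions, and repeat.

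After $T$ rounds the total weight is at most $Ne^{T/(6r)}$. By Lemma 1, a position where the center is wrong for some $h_a$ has weight at least $2^{T/r}$. The claim follows from $\log2-1/6>1/2$. ∎

For $N\ge M$ and $0<\beta<1$, set
$$\lambda=\log\frac{3eN}M,\quad T=\lceil2r\lambda\rceil,\quad K=M(T+1)\lambda,\quad \Delta=3\Big(K+\log\frac1\beta\Big).$$
With this $T$, Lemma 10 leaves at most $M$ wrong positions.

### 7.2 Retained Hypotheses

Consider $N$ labeled positions $J$ and $t\le N$ unlabeled positions $U$. Call $h$ *retained* if it accepts the demonstrations on $J$ and has an *exceptional set* $E_h\subseteq U$, of size at most $\Delta$, with the following property:

> Every predictor decoded from a message over $J$ that makes at most $M$ errors for $h$ on $J$ makes at most $3K$ errors for $h$ on $U\setminus E_h$.

The exceptional sets are what keep the confidence term of order $1/\varepsilon$.

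**Lemma 11.** *For $N+t$ independent examples, $h^\star$ is retained with probability at least $1-\beta$.*

*Proof.* By exchangeability, we may fix all the examples, including their labels, and choose $J$ uniformly. Let $\mathcal F$ consist of the sets $F\setminus Q$, where $F$ is the error set, for $h^\star$, of a predictor decoded from a message over all $N+t$ positions, and $|Q|\le M$. This family does not depend on $J$, and
$$|\mathcal F|\le\binom{2N+M-1}{M}^T\sum_{j\le M}\binom{2N}j\le e^K.$$
A fixed set of $u$ positions avoids $J$ with probability at most $2^{-u}$. Put $q=\lceil\log(1/\beta)/K\rceil$. Except with probability $e^{qK}2^{-3qK}\le\beta$, every union of at most $q$ members of $\mathcal F$ that avoids $J$ has size at most $3qK\le\Delta$.

On this event, start with $E=\emptyset$. While some member of $\mathcal F$ avoids $J$ and has more than $3K$ elements outside $E$, add it to $E$. The process cannot make $q$ steps, so it stops with $|E|\le\Delta$. If a decoded predictor has error set $F$ with $|F\cap J|\le M$, then $F\setminus J\in\mathcal F$ avoids $J$. Hence $E$ is an exceptional set for $h^\star$. ∎

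**Lemma 12.** *Some $g:\mathcal X\to\mathcal Y$ makes at most*
$$B=r\big(2\Delta+12e\kappa\,N^{1-1/\eta}K^{1/\eta}\big)$$
*errors on $U$ for every retained hypothesis.*

*Proof.* Fix a list of $L$ retained hypotheses. For $i\in U$, let $p_i$ be the fraction of entries with $i\in E_h$. Let $c_i$ be the fraction of ordered $(\eta+1)$-tuples of entries that have no common label at $x_i$ and whose exceptional sets all avoid $i$. Clearly $\sum_ip_i\le\Delta$.

For a fixed tuple, take the predictor of Lemma 10. At every position counted for this tuple, the predictor errs for some member outside that member's exceptional set. Therefore $\sum_ic_i\le3K(\eta+1)$.

At each input, predict a label accepted by the most entries. Let $\nu_i$ be the fraction of entries that reject the prediction at $x_i$. We claim that
$$\nu_i\le2p_i+e\kappa(2c_i)^{1/\eta}.$$
This is trivial if $p_i>1/2$. Otherwise, at least $L/2$ entries have $i\notin E_h$. Let $u$ be the minimum, over labels, of the number of these entries that reject the label. Lemma 2 gives $c_iL^{\eta+1}\ge(L/2)(u/(e\kappa))^\eta$. Since $\nu_i\le p_i+u/L$, the claim follows.

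By concavity and $(6(\eta+1))^{1/\eta}\le12$, we get $\sum_i\nu_i\le B/r$. Apply Lemma 3 to the tests $((x_i,h(x_i)))_{i\in U}$ of the retained hypotheses. ∎

### 7.3 Proof of Theorem B(a)

**The learner.** Draw $2N$ examples, with $N$ even, and put $\beta=\delta/(3N)$. Let $\sigma$ be the first $N$ examples, and let $z_1,\dots,z_N$ be the remaining inputs. For every $\sigma$ and every multiset $U$ of at most $N$ inputs, fix a map $g_{\sigma,U}$ from Lemma 12. For $N/2<t\le N$, define
$$f_t(x)=g_{\sigma,\{z_1,\dots,z_{t-1},x\}}(x).$$
Output the pointwise center $\widehat g$ of these $N/2$ predictors.

**Two martingale bounds.** The following argument is adapted from [15]. If adapted bits $\xi_t$ have conditional means $\pi_t$, then $\exp\sum(\xi_t-2\pi_t)$ and $\exp\sum(\pi_t/2-\xi_t)$ are supermartingales. So each of
$$\sum\xi_t\le2\sum\pi_t+\log\frac3\delta,\qquad \sum\pi_t\le2\sum\xi_t+2\log\frac3\delta\tag{1}$$
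holds with probability at least $1-\delta/3$. We take $\xi_t=\mathbf 1\{f_t(z_t)\notin h^\star(z_t)\}$ for $N/2<t\le N$.

First run time backwards. Condition on $\sigma$, the multiset $U_t=\{z_1,\dots,z_t\}$, and $z_{t+1},\dots,z_N$. Then $z_t$ is uniform in $U_t$, so the conditional mean of $\xi_t$ is the fraction of errors of $g_{\sigma,U_t}$ on $U_t$. By Lemmas 11 and 12, except with probability $\delta/3$, it is at most $B/t$ for all $t$ at once. The first bound in (1) then gives $\sum\xi_t\le2B+\log(3/\delta)$.

Now run time forwards. The conditional mean of $\xi_t$ is $\operatorname{err}(f_t)$, so the second bound gives $\sum\operatorname{err}(f_t)\le4B+4\log(3/\delta)$.

**The rate.** Note that $K\ge M\lambda\ge\log(3N)$. By Lemma 1, with probability at least $1-\delta$,
$$\operatorname{err}(\widehat g)\le\frac{2r}N\sum_t\operatorname{err}(f_t)=O_\kappa\Big(\Big(\frac KN\Big)^{1/\eta}+\frac{K+\log(2/\delta)}N\Big).$$
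Since $K=O_\kappa(M\log^2(3eN/M))$, this is at most $\varepsilon$ once $N$ is a large enough multiple of $M\varepsilon^{-\eta}\log^2(2/\varepsilon)+\varepsilon^{-1}\log(2/\delta)$. ∎

## 8 The Lower Bound on the Exponent

Let $(A_0;A_1,\dots,A_s)$ be a rooted family with $s\ge2$ and witness labels $y_j$. Choose $z_j\in A_0\cap A_j$ for each $j\in[s]$, which is possible because $s\ge2$. Identify $\mathcal X$ with $[d]\times\mathbb N^s$. For $t^1,\dots,t^d\in\mathbb N^s$ and $F:\mathcal X\to[s]$, define
$$h_{t,F}(b,x)=\begin{cases}A_j&\text{if }F(b,x)=j\text{ and }x_j=t^b_j,\\A_0&\text{otherwise.}\end{cases}$$
Let $\mathcal G_d$ be the class of these hypotheses.

**Proposition 13.** *We have $\mathfrak L_m(\mathcal G_d)\le s(d/(m+1))^{1/s}$. For small $\varepsilon,\delta$, learning $\mathcal G_d$ needs $\Omega_s(d\varepsilon^{-s}+\varepsilon^{-1}\log(1/\delta))$ examples, even if only the labels $z_j$ are demonstrated.*

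*Proof.* **The upper bound.** In a finite nonempty $S\subseteq\mathbb N^s$, some coordinate $j$ takes at least $|S|^{1/s}$ values. So some slice $\{x_j=a\}$ contains between $1$ and $|S|^{1-1/s}$ points of $S$. Label these points $y_j$, delete them, and repeat. No slice is used twice.

Do this in each of the $d$ copies of $\mathbb N^s$. The label $y_j$ can be wrong at $(b,x)$ only if $x_j=t_j^b$. By concavity, a pool of $n$ inputs therefore has at most $sd^{1/s}n^{1-1/s}$ errors. Apply Lemma 4.

**The accuracy term.** Let $n=\lfloor1/(8s\varepsilon)\rfloor\ge2$ and $m\le dn^s/2$. Use uniform inputs from $[d]\times[n]^s$. Draw the $t^b_j\in[n]$ and the values of $F$ on this grid independently and uniformly. Demonstrate $z_{F(b,x)}$, which is always correct.

At an unseen input, $t$ and $F(b,x)$ are independent of the sample. Consider a prediction $y$ there.

- If $y\in A_0$, then $y\notin A_j$ for some $j$. It is wrong when $F(b,x)=j$ and $x_j=t^b_j$.
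- If $y\notin A_0$, it is wrong when $F(b,x)=2$, $x_1=t_1^b$ and $x_2\ne t_2^b$.

Each event has probability at least $1/(2sn)$. Let $Z$ be the mass of the errors that lie on some slice $x_j=t^b_j$. At least half of the grid is unseen, so $\mathbb EZ\ge1/(4sn)$. Since $Z\le s/n$ always,
$$\Pr[Z>\varepsilon]\ge\Pr[Z>1/(8sn)]\ge1/(8s^2).$$
Some fixed target attains this failure probability.

**The confidence term.** Put mass $2\varepsilon$ on $u=(1,(1,\dots,1))$ and the rest on $u'=(1,(2,\dots,2))$. For each $j\in\{0,\dots,s\}$, some target equals $A_j$ at $u$ and $A_0$ at $u'$. Demonstrate $z_1$ at $u'$. If $u$ is unseen, the output errs at $u$ for one of these targets. Hence $\delta\ge(1-2\varepsilon)^m/(s+1)$. ∎

*Proof of Theorem B(b).* If $\eta\ge2$, take $s=\eta$. The upper bound in Proposition 13 and Lemma 5(a) give $D(\mathcal G_d)=O_\kappa(d)$.

If $\eta=1$, there are disjoint $A_0,A_1\in\mathcal A$. Allow either set at each of $d+1$ inputs, and use $A_0$ elsewhere. Then $D\le d+1$. Demonstrating a fixed label of each set gives binary classification with VC dimension $d+1$, which needs $\Omega((d+\log(1/\delta))/\varepsilon)$ examples [21]. ∎

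## 9 Answer Spaces with Infinite Colorful Helly Number

### 9.1 Small Error Floors

**Lemma 14.** *Let $\kappa=\infty$. There is a constant $C_0$ such that, for every $c\in(0,1]$, there is $c'>0$ with the following property. For every $n$ there are a finite class $\mathcal G$ on $[n]$ and a* default set *$A_0\in\mathcal A$ such that:*

*(a) Every $S\subseteq[n]$ has a random labeling with at most $c|S|+C_0$ expected errors for each $h\in\mathcal G$, and at most $c|S|$ for the constant hypothesis $A_0$.*

*(b) $\mathfrak L_m(\mathcal G)\ge c'$ whenever $m\le n/2$.*

*If $r=\infty$, then (b) also holds under full-set feedback.*

*Proof.* **The case $r=\infty$.** This is the construction of [1, Theorem G(a)] in abstract form. Take a minimal family $A_1,\dots,A_s$ with empty intersection and $s\ge1/c$, and choose $y_j\in\bigcap_{i\ne j}A_i$. Let $\mathcal G$ consist of all maps from $[n]$ to this family, and let $A_0=A_1$.

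A uniformly random $y_j$ is wrong with probability $1/s$, which gives (a). For a uniform target, every prediction at an unseen input is wrong with probability at least $1/s$, even given full sets. So (b) holds with $c'=1/(2s)$.

**A random hypergraph.** Now let $r<\infty$. Put $b=\lceil2e^2r^3/c\rceil$ and $V=bL$, with $L$ large enough that $V>2^{n+1}$. For $x\in[n]$ and $j\in[L]$, draw an *edge* $e_{x,j}\in[V]^r$ independently and uniformly.

Call $e_{x,j}$ *clean* if its entries are distinct and occur in no other edge with the same $x$. An edge is unclean with probability at most $r^2L/V\le1/4$. So, with probability at least $1/2$, at least half of all edges are clean.

Fix nonempty $S\subseteq[n]$ and $R\subseteq[V]$, and put $w=|R|$. The number of edges with $x\in S$ and at least two entries in $R$ is binomial, with mean at most $\mu=|S|Lr^2w^2/V^2$. It reaches $u=(c|S|/r+2)w$ with probability at most
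$$\Big(\frac{e\mu}u\Big)^u\le\Big(\frac{w}{2eV}\Big)^{2w}.$$
Summing over $S$ and $R$, with $\binom Vw\le(eV/w)^w$, gives at most
$$2^n\sum_{w=1}^V\Big(\frac{w}{4eV}\Big)^w\le\frac{2^n}V<\frac12 .$$
Fix an outcome in which none of these events occurs and at least half of the edges are clean. Discard the unclean edges.

For a given $S$, call the remaining edges with $x\in S$ the *$S$-edges*. Counting incidences, every nonempty $R$ has a vertex that shares at most $c|S|+2r$ such edges with other vertices of $R$. Deleting such vertices one at a time orders $[V]$ so that
$$\text{each vertex is a non-last vertex of at most }c|S|+2r\text{ of the }S\text{-edges.}\tag{2}$$

**The class.** Since $\kappa=\infty$, there are $L+1$ subfamilies, each with empty intersection, such that every choice of one set from each has a common label. Shrink each to at most $r$ sets, and pad it with repetitions to $(B_{j,1},\dots,B_{j,r})$, for $0\le j\le L$. Put $A_0=B_{0,1}$. For each $\omega\in[r]^L$, choose
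$$y_\omega\in A_0\cap\bigcap_{j=1}^LB_{j,\omega_j}.$$
For $v\in[V]$ and $F:[n]\to[r]^L$, define
$$h_{v,F}(x)=\begin{cases}B_{j,a}&\text{if }v\text{ is entry }a\text{ of a clean }e_{x,j}\text{ and }F(x)_j=a,\\A_0&\text{otherwise.}\end{cases}$$
This is well defined, because clean edges with the same $x$ are disjoint. Let $\mathcal G$ be the class of these hypotheses.

**Proof of (a).** Order the vertices as in (2). At $x\in S$, predict $y_\omega$, where $\omega_j$ is the position in $e_{x,j}$ of its last vertex in this order. For discarded edges, $\omega_j$ is arbitrary. This label lies in $A_0$. It can be wrong for $h_{v,F}$ only if $v$ is a non-last vertex of a clean edge $e_{x,j}$. Thus (a) holds with $C_0=2r$.

**Proof of (b).** Draw $v$, $F$ and the inputs independently and uniformly. Demonstrate $y_{F(x)}$, which is correct for every $v$. At an unseen $x$, the pair $(v,F(x))$ is independent of the sample.

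Fix a prediction $y$. For each clean $e_{x,j}$, there is $a$ with $y\notin B_{j,a}$. With probability $1/(rV)$, the vertex $v$ is entry $a$ of this edge and $F(x)_j=a$, and then $y$ is wrong. These events are disjoint for different $j$.

Each input is unseen with probability at least $1/2$, and the average input has at least $L/2$ clean edges. So the expected error is at least $L/(4rV)=1/(4rb)$, which does not depend on $n$. ∎

### 9.2 Proofs of Theorems A and C

*Proof of Theorem A.* If $\kappa<\infty$, Lemma 5(a) and Theorem B(a) give condition 2 with $\alpha=\gamma/4$, condition 3 with the parameter $D$, and condition 4 with $\rho_m=(\log^2m/m)^{1/\eta}$.

Now let $\kappa=\infty$. Partition $\mathcal X$ into blocks indexed by $(j,n)\in\mathbb N^2$, where block $(j,n)$ has $n$ inputs. On it, place the class of Lemma 14 for $c=1/j$, and write $c'_j$ for its error floor. Extend each hypothesis to the other blocks by their default sets. For $I\subseteq\mathbb N^2$, let $\mathcal H_I$ be the union of the classes indexed by $I$.

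Suppose the blocks of $I$ with $j<j_0$ contain $Q<\infty$ inputs in total. On a pool, use the labelings of Lemma 14(a) on the other blocks of $I$, and use labels from the default sets elsewhere. A target differs from the defaults on only one block, so Lemma 4 gives
$$\mathfrak L_m(\mathcal H_I)\le\frac1{j_0}+\frac{Q+C_0}{m+1}.\tag{3}$$
In particular, $\mathcal H_I$ is learnable if $I$ has finitely many pairs for each $j$.

*Condition 2 fails.* The class $\mathcal H_{\{j\}\times\mathbb N}$ has $\mathfrak L_m\ge c'_j$ for all $m$. By (3), it has $\mathfrak L_m\le2/j$ for large $m$.

*Condition 3 fails.* Such a parameter would be infinite on $\mathcal H_{\{j\}\times\mathbb N}$, and hence at least $j$ on some $\mathcal H_{\{j\}\times[n_j]}$. It would then be infinite on the union of these finite classes, which is learnable.

*Condition 4 fails.* Given $\rho_m\to0$, choose $m_j\ge j$ with $j\rho_{m_j}\le c'_j$. For $I=\{(j,2m_j):j\in\mathbb N\}$, the class $\mathcal H_I$ is learnable, yet $\mathfrak L_{m_j}(\mathcal H_I)\ge j\rho_{m_j}$ for all $j$. ∎

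*Proof of Theorem C.* If $r=\infty$, the preceding proof applies. Its lower bounds hold for full sets, and a full-set learner can simulate demonstrations.

If $r<\infty$, redefine $D$ with the set $h^a(x_j)$ in place of the label $y^a_j$. Lemmas 4, 5 and 10 use only $r<\infty$. Their proofs hold with observed sets in place of demonstrations, if we predict any element of the observed set at a sampled input.

Apply Lemma 10 with every $h_a=h^\star$ and $T=\lceil2r\log(2N)\rceil$. Some message decodes to a predictor that is correct on the whole sample, and the learner can now recognize one. By a union bound over messages, its error exceeds $\varepsilon$ with probability at most $N^{MT}e^{-\varepsilon(N-MT)}$. So finite $D$ gives sample complexity $\widetilde O((D+1)/\varepsilon)$. With Lemma 5(a), this yields conditions 2–4. ∎

## 10 Learning with Several Guesses

We use the skew two families theorem [22]. It states that if pairs $(A_i,B_i)$ satisfy $|A_i|\le\ell$, $|B_i|\le k$, $A_i\cap B_i=\emptyset$, and $A_i\cap B_j\ne\emptyset$ for $i<j$, then there are at most $q=\binom{\ell+k}k$ pairs.

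*Proof of Theorem D.* Call a nonempty set of at most $k$ labels a *guess set*. Take the guess sets as new labels, and replace each correct set $A$ by the family of guess sets that meet $A$. Pass@$k$ learning is learning in this new answer space, with demonstrations restricted to singletons. Lemma 5 and Section 7 hold unchanged under this restriction, provided the labels $y^a_i$ in the definition of $D$ are restricted in the same way.

**Compactness and $\kappa\le q$.** Take $q$ families of correct sets, possibly infinite, none of which is met entirely by one guess set. Start with any guess set $B_1$. Choose $A_j$ in family $j$ disjoint from $B_j$. Then, if possible, choose a guess set $B_{j+1}$ that meets $A_1,\dots,A_j$.

If $B_{q+1}$ existed, a set $A_{q+1}$ from the first family disjoint from it would give $q+1$ skew pairs. So the process stops earlier, with at most $q$ sets, from distinct families, that no guess set meets simultaneously. This proves both claims.

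**The exponent is at most $q-1$.** Take a rooted family $(A_0;A_1,\dots,A_s)$ with witness guess sets $B_1,\dots,B_s$. Adding $B_0=\emptyset$ gives $s+1$ skew pairs. Hence $\eta\le q-1=p$, and Theorem B(a) gives the upper bound.

**The exponent is at least $q-1$.** Take all $q$ subsets of size $\ell$ of a set of $\ell+k$ labels. No guess set meets them all, but the complement of any one meets all the others. They therefore form a rooted family with $s=q-1\ge2$. Since $k<\ell$, any two of them share a label, so the $z_j$ of Section 8 can be chosen to be singletons. Proposition 13 gives a learnable class that needs $\Omega(\varepsilon^{-p})$ demonstrations. ∎
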